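# STEP SIZES BEYOND THE CONTRACTION RANGE FOR A SYSTEM OF MIXED VARIATIONAL-LIKE INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the auxiliary problem algorithm of Ceng and Yao for a system of $N$ mixed variational-like inequalities posed on whole Hilbert spaces, under their structural, strong monotonicity and Lipschitz hypotheses. For every choice of constants that guarantees unique solvability, we determine the worst-case step size threshold for convergence. The result is sharp up to a factor depending only on $N$ and on the condition numbers of the kernels $\eta_i$. Already for $N=2$, the threshold can exceed by an arbitrarily large factor every step for which the iteration is a contraction in a norm determined by the constants. For irreducible systems with $N\ge2$ we also find its exact asymptotics at the boundary of unique solvability.

*Mathematics subject classification:* 49J40, 47J20, 47J25, 15B48.

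*Keywords and phrases:* system of mixed variational-like inequalities, auxiliary problems, step size, M-matrix, convergence analysis.

## 1. Introduction

In 1985, Pang [7] modeled a range of equilibrium problems as variational inequalities over product sets and studied iterative methods that treat the components separately. Ceng and Yao [2] applied the auxiliary principle to a system of mixed variational-like inequalities (for short, SMVLI) in Hilbert spaces. Their main result [2, Theorem 4.1] gives strong convergence for steps $\rho$ that make the iteration a contraction in the sum of the component norms. Related systems in Banach spaces were later treated in [3, 5].

Sharper conditions on the coupling are known for ordinary variational inequalities and games. Scutari, Facchinei, Pang and Palomar [8] obtained convergence of best responses when a comparison matrix of the monotonicity and Lipschitz constants is a nonsingular M-matrix. Wang, Yi, Zavlanos and Johansson [12] proved convergence of asynchronous gradient play with small steps under this condition, and noted that convergence may fail without it. Sharma [10] obtained explicit step bounds from contraction in a weighted norm. All step size conditions known to us for such systems come from a one-step estimate in a fixed norm. Zhang, Bao, Lessard and Grosse [14] used inequalities between iterates at different times, an idea related to the multipliers of Zames and Falb [13]. They found that for a single strongly monotone Lipschitz operator these inequalities do not improve the analysis of the plain forward iteration.

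In this paper we show that for systems they do, by an unbounded factor. We keep the problem and the algorithm of [2] and compute from the constants two numbers $\tau$ and $\rho_0$, where $\tau>0$ is the M-matrix condition. Let $\theta=\min_i\sigma_i/\delta_i$, where $\sigma_i$ and $\delta_i$ are the monotonicity and Lipschitz constants of $\eta_i$. If $\tau>0$, the algorithm converges linearly for
$$0<\rho\le \frac{\theta^4\rho_0}{180N^3},$$
whereas for some system with the same constants it fails for all $\rho\ge10\rho_0$ (Theorems 4.1 and 4.2). Theorem 4.1 also covers the contraction range of [2]. For irreducible systems with $N\ge2$, Theorem 4.3 gives the exact asymptotics of the threshold as $\tau\to0$. These are governed by a minimum over the components, while contraction arguments lead to an average. In Example 4.1 the larger steps reduce the worst-case asymptotic number of iterations per digit from order $\tau^{-2}$ to order $\tau^{-1}$. Example 4.2 shows that some dependence on $N$ in our bound is necessary.

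## 2. Formulations and preliminaries

Let $I=\{1,\dots,N\}$, let $H_i$ $(i\in I)$ be nonzero real Hilbert spaces, and give $H=\prod_iH_i$ the product Hilbert norm. Let $F_i:H\to H_i$, $\eta_i:H_i\times H_i\to H_i$ and $b_i:H_i\times H_i\to\mathbb R$. The SMVLI asks for $x\in H$ such that
$$\langle F_i(x),\eta_i(y_i,x_i)\rangle+b_i(x_i,y_i)-b_i(x_i,x_i)\ge0,\qquad\forall y_i\in H_i,\ i\in I.\tag{2.1}$$

**ASSUMPTION 2.1.** For each $i\in I$ the following hold.

(i) The map $\eta_i$ is affine in the second argument, and for all $u,v,w\in H_i$,
$$\eta_i(u,w)=\eta_i(u,v)+\eta_i(v,w),\quad \langle\eta_i(u,v),u-v\rangle\ge\sigma_i\|u-v\|^2,\quad\|\eta_i(u,v)\|\le\delta_i\|u-v\|.$$

(ii) The function $b_i$ is linear in the first argument and convex in the second, and $b_i(u,v)\le\gamma_i\|u\|\|v\|$.

(iii) For all $x,y\in H$ we have $\|F_i(x)-F_i(y)\|\le\sum_j\beta_{ij}\|x_j-y_j\|$. If $x$ and $y$ differ only in the $i$th component, then
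$$\langle F_i(x)-F_i(y),\eta_i(x_i,y_i)\rangle\ge\alpha_i\|x_i-y_i\|^2.$$

By *data* we mean constants with $0<\sigma_i\le\delta_i$, $0<\alpha_i\le\delta_i\beta_{ii}$ and $\beta_{ij},\gamma_i\ge0$. A system *has* these data if it satisfies Assumption 2.1 with them.

**REMARK 2.1.** All these hypotheses are made in [2, Theorem 4.1]. We omit the growth condition [2, Assumption 2.1(i)], which forces $0$ to be a solution. The weak continuity of $\eta_i$ and the subadditivity of $b_i$ assumed there are automatic by Theorem 3.1 below.

Vector inequalities are understood componentwise, and $t_\pm=\max\{\pm t,0\}$. The spectral radius is denoted by $\operatorname{spr}$. A *Z-matrix* is a real square matrix $K$ with nonpositive off-diagonal entries, and $\lambda_{\min}(K)$ denotes its least real eigenvalue.

**DEFINITION 2.1.** Given data, put
$$a_i=\frac{\alpha_i}{\delta_i^2},\qquad \ell_i=\frac{\beta_{ii}}{\delta_i},\qquad\kappa_i=\sqrt{\ell_i^2-a_i^2},\qquad\ell=\max_i\ell_i,\qquad\theta=\min_i\frac{\sigma_i}{\delta_i}.$$
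Let $C=(c_{ij})$, where $c_{ii}=\gamma_i/\delta_i^2$ and $c_{ij}=\beta_{ij}/\delta_j$ for $j\ne i$. For $s\ge0$ let
$$\psi_i(s)=\sqrt{a_i^2+(s-\kappa_i)_+^2},\qquad M(s)=\operatorname{diag}(\psi_i(s))-C,\qquad\lambda(s)=\lambda_{\min}(M(s)).$$
Set $\tau=\lambda(0)$ and, when $\tau>0$,
$$\rho_0=\min_{0<s\le\ell}\frac{\lambda(s)}{s^2}.\tag{2.2}$$
Finally, for $\rho>0$ let
$$q_i=\sqrt{1-2\rho a_i+\rho^2\ell_i^2},\qquad Q(\rho)=\operatorname{diag}(q_i)+\rho C.$$

**LEMMA 2.1.** [1, Chapters 2 and 6] *Let $K$ be a Z-matrix.*

(i) *The eigenvalue $\lambda_{\min}(K)$ has nonnegative left and right eigenvectors. If $K$ is irreducible, it is simple and these eigenvectors are positive. It does not decrease when diagonal entries are increased or when $K$ is replaced by a principal submatrix.*

(ii) *If $\lambda_{\min}(K)>0$, then $K^{-1}\ge0$ entrywise and $\operatorname{spr}K^{-1}=1/\lambda_{\min}(K)$.*

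(iii) *If $0\ne u\ge0$ and $Ku\le tu$, then $\lambda_{\min}(K)\le t$.*

Thus the continuous function $\lambda$ is nondecreasing and satisfies $\lambda(s)\le\psi_i(s)$ for all $i$. The minimum in (2.2) exists and is positive.

We also need two standard forms of the discrete maximum principle.

**LEMMA 2.2.** *Let $K$ be a Z-matrix of order at most $N$ with $\lambda_{\min}(K)>0$.*

(i) *If $(Ku)_i\le(Kv)_i$ for $i\in S$ and $u_j\le v_j$ for $j\notin S$, then $u\le v$.*

(ii) *If $h\ge0$ and $Kh\ge0$, then $K^{-1}h\le Nh/\lambda_{\min}(K)$.*

*Proof.* In (i), the principal submatrix $K_S$ satisfies $K_S(v-u)_S\ge0$ and $K_S^{-1}\ge0$.

For (ii), let $R=K^{-1}$ and fix $j$. The vector with entries $z_i=R_{jj}h_i-R_{ij}h_j$ has $z_j=0$ and $(Kz)_i\ge0$ for $i\ne j$. By (i), $R_{ij}h_j\le R_{jj}h_i$. Sum over $j$ and use $R_{jj}\le\operatorname{spr}R$. $\square$

## 3. Auxiliary problems and the iterative algorithm

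Given $\rho>0$ and $x\in H$, the *system of auxiliary problems* asks for $z\in H$ such that
$$\langle\eta_i(z_i,x_i)+\rho F_i(x),\eta_i(y_i,z_i)\rangle+\rho[b_i(x_i,y_i)-b_i(x_i,z_i)]\ge0,\qquad\forall y_i\in H_i,\ i\in I.\tag{3.1}$$

**THEOREM 3.1.** *Under Assumption 2.1 there are bounded linear operators $A_i,B_i$ on $H_i$ such that*
$$\eta_i(u,v)=A_i(u-v),\quad b_i(u,v)=\langle B_iu,v\rangle,\quad\sigma_i\|u\|\le\|A_iu\|\le\delta_i\|u\|,\quad\|B_i\|\le\gamma_i.$$
*Put $G_i(x)=A_i^*F_i(x)+B_ix_i$. Then (2.1) is equivalent to $G(x)=0$, and (3.1) has exactly one solution, which is given by*
$$A_i^*A_i(z_i-x_i)+\rho G_i(x)=0,\qquad i\in I.\tag{3.2}$$

*Proof.* Additivity gives $\eta_i(0,0)=0$ and $\eta_i(u,v)=\eta_i(0,v)-\eta_i(0,u)$. The affine map $A_i=-\eta_i(0,\cdot)$ vanishes at $0$, so it is linear. Its bounds follow from Assumption 2.1(i).

Both $b_i(u,\cdot)$ and $-b_i(u,\cdot)=b_i(-u,\cdot)$ are convex, so $b_i(u,\cdot)$ is affine. The bound in Assumption 2.1(ii), applied to $\pm u$, gives $|b_i(u,v)|\le\gamma_i\|u\|\|v\|$. Hence $b_i$ is a bounded bilinear form.

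The left sides of (2.1) and (3.1) are now linear in $y_i-x_i$ and $y_i-z_i$, respectively, which gives the two equations. Finally, $A_i^*A_i\ge\sigma_i^2\,\mathrm{Id}$ is invertible. $\square$

**ALGORITHM 3.1.** [2] Choose $x^0\in H$. For $n\ge0$, let $x^{n+1}$ be the solution of (3.1) with $x=x^n$.

The change of variables $x_i\mapsto\delta_ix_i$, with the values of $F_i,\eta_i,b_i$ unchanged, preserves the problem, the algorithm and all quantities in Definition 2.1. **In all proofs we therefore take $\delta_i=1$.** Then $\theta\|u\|\le\|A_iu\|\le\|u\|$, and the remaining constants are $a_i,\ell_i,c_{ij}$.

For the rest of this section, let Assumption 2.1 hold, let $x^*$ solve (2.1), and let $\{x^n\}$ be generated by Algorithm 3.1. Put
$$d_n=\|x^n-x^*\|,\qquad r=\limsup_{n\to\infty}d_n^{1/n},\qquad\mu=\frac{1-r^2}{2\rho},$$
and suppose that $r>0$. By (3.2), $d_{n+1}\le Ld_n$ for some $L$. Hence $r<\infty$ and all $d_n$ are positive.

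We first construct a time average. It combines a Banach-type limit with exponential weights, which are customary in the analysis of linear rates [4].

**LEMMA 3.1.** *On the space of real sequences $g_n=O(d_n^2)$ there is a positive linear functional $\mathbb E$ such that $\mathbb E\,d_n^2=1$ and $\mathbb E\,g_{n+1}=r^2\,\mathbb E\,g_n$.*

*Proof.* For each $j\ge1$, the definition of $r$ provides $n_j$ with $e^{-n_j/j}\le j^{-1}r^{-2n_j}d_{n_j}^2$. Put $\varphi_n=r^{-2n}e^{-|n-n_j|/j}$ and $\Sigma=\sum_n\varphi_nd_n^2<\infty$. Then
$$\varphi_0\le\Sigma/j,\qquad|\varphi_{n-1}-r^2\varphi_n|\le(e^{1/j}-1)r^2\varphi_n.$$
The numbers $\mathbb E_j\,g_n=\Sigma^{-1}\sum_n\varphi_ng_n$ are bounded in $j$, and the two estimates give $\mathbb E_j\,g_{n+1}-r^2\mathbb E_j\,g_n\to0$. Let $\mathbb E$ be the limit of $\mathbb E_j$ along a free ultrafilter. $\square$

We compare each iterate with all later ones. Write $x^\infty=x^*$ and $d_\infty=0$. For $k\in\{1,2,\dots,\infty\}$ put
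$$y_i^{n,k}=x_i^n-x_i^{n+k},\qquad\dot y_i^{n,k}=\rho^{-1}\big(y_i^{n+1,k}-y_i^{n,k}\big).$$
A *weight* is a family of numbers $\pi_k\ge0$, $1\le k\le\infty$, with $\sum_{k<\infty}\pi_k(1+r^{2k})<\infty$. On $H_i$-valued arrays of size $O(d_n+d_{n+k})$ it defines the semi-inner product
$$(y,z)=\sum_k\pi_k\,\mathbb E\langle y^{n,k},z^{n,k}\rangle,$$
with seminorm $|\cdot|$. The shift $n\mapsto n+1$ multiplies this seminorm by $r$.

Let $u=(u_i)$, where $u_i=|y_i|$. When $u_i>0$, put
$$\omega_i=\frac{|\dot y_i|}{u_i},\quad m_i=\frac{|A_iy_i|}{u_i},\quad\nu_i=\frac{|A_i\dot y_i|}{u_i},\quad W_i=\frac{(Cu)_i}{u_i},\quad E_i=\mu m_i^2+\frac\rho2\nu_i^2.$$
Then $\theta\le m_i\le1$ and $\theta\omega_i\le\nu_i\le\omega_i$. One may think of $\omega_i$ as a mean frequency of oscillation of the $i$th component. The *error weight* has $\pi_\infty=1$ and all other $\pi_k=0$. For this weight, $\sum_iu_i^2=1$.

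**LEMMA 3.2.** *For every weight, every $i$ with $u_i>0$ and every $t\ge0$,*
$$\theta^2\omega_i\le\ell_i+W_i,\tag{3.3}$$
$$a_i-E_i\le m_i(W_i-c_{ii})+c_{ii}\le W_i,\tag{3.4}$$
$$a_i-(1+ta_i)E_i+t\nu_i(\nu_i-\kappa_i)\le W_i\sqrt{1+t^2\omega_i^2+2t\mu_-},\tag{3.5}$$
$$\min\{r,1\}\le q_i+\rho W_i\qquad\text{if }q_i\le1.\tag{3.6}$$

*Proof.* Let $\tilde x$ be $x^n$ with its $i$th component replaced by $x_i^{n+k}$. Put
$$p^{n,k}=F_i(x^n)-F_i(\tilde x),\qquad w^{n,k}=F_i(\tilde x)-F_i(x^{n+k}).$$
Rescale the weight so that $u_i=1$, and drop the index $i$ where no confusion arises. Subtracting the equations (3.2) at times $n$ and $n+k$ gives
$$A^*(A\dot y+p)+A^*w+By=0.\tag{3.7}$$
By Assumption 2.1 and Minkowski's inequality,
$$(p,Ay)\ge a,\qquad|p|\le\ell_i,\qquad|w|\le W-c_{ii},\qquad|By|\le c_{ii}.$$
Since $|A^*A\dot y|\ge\theta^2\omega$, we obtain (3.3).

The identities $|y+\rho\dot y|=r$ and $|Ay+\rho A\dot y|=rm$ give
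$$(y,\dot y)=-\mu-\tfrac\rho2\omega^2\le\mu_-,\qquad(Ay,A\dot y)=-E.$$
Pairing (3.7) with $y$ proves (3.4). Next, $|p-aAy|^2\le\ell_i^2-2a^2+a^2m^2\le\kappa^2$, so $(p,A\dot y)\ge-aE-\kappa\nu$. Pairing (3.7) with $y+t\dot y$ now proves (3.5).

Finally, write $\rho(A\dot y+p)=A(y+\rho\dot y)-(Ay-\rho p)$ and note that $|Ay-\rho p|^2\le m^2-1+q^2$. Pairing (3.7) with $\rho(y+\rho\dot y)/r$ yields
$$rm^2\le m\sqrt{m^2-1+q^2}+\rho W.$$
If $q\le1$, then $m^2-1+q\ge m^2-1+q^2\ge0$ and
$$(m^2-1+q)^2-m^2(m^2-1+q^2)=(1-m^2)(1-q)^2\ge0.$$
Hence $1+(r-1)m^2\le q+\rho W$, which implies (3.6). $\square$

The next lemma says that a component oscillating faster than $\kappa_i/\theta^2$ is subject to extra damping.

**LEMMA 3.3.** *Suppose $\tau>0$ and $\mu\le\tau/4$. For any weight and any $i$ with $u_i>0$, put $\xi_i=\min\{\theta^2\omega_i,\ell\}$. Then*
$$\psi_i(\xi_i)-\frac\tau2-W_i\le6\rho\theta^{-4}\xi_i^2.\tag{3.8}$$

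*Proof.* If $\theta^2\omega_i\ge(1+\sqrt2)\ell$, then (3.3) gives $W_i\ge\sqrt2\,\ell\ge\psi_i(\ell)$, and (3.8) follows.

Otherwise $\theta^4\omega_i^2\le6\xi_i^2$. Drop the index and put
$$g=(\theta^2\omega-\kappa)_+,\qquad\psi=\sqrt{a^2+g^2}\ge\psi_i(\xi_i).$$
Take $t=g/(a\omega)$, with $t=0$ if $g=0$. Then $ta\le\theta^2\le1$, and
$$t\nu(\nu-\kappa)\ge t\omega(\theta^2\omega-\kappa)=\frac{g^2}a,\qquad(1+ta)E\le2\mu_++\rho\omega^2-\theta^2\mu_-.$$
Moreover,
$$\sqrt{1+t^2\omega^2+2t\mu_-}=\sqrt{\psi^2/a^2+2t\mu_-}\le Z:=\frac\psi a+\frac{\theta^2\mu_-}{\psi}.$$
Thus (3.5) gives $\psi Z-2\mu_+-\rho\omega^2\le WZ$. Since $Z\ge1$, we obtain $\psi-W\le\tau/2+\rho\omega^2$, and (3.8) follows. $\square$

We now choose a family of weights for which the frequencies can be read off from the amplitudes. Put
$$f_i=\rho^{-1}\big(\mathbb E\|x_i^{n+1}-x_i^n\|^2\big)^{1/2}.$$

**LEMMA 3.4.** *There are weights $\pi(s)$, $s>0$, whose vectors $u(s)$ have the following properties. If $f_i=0$, then $u_i(s)=0$ for all $s$. If $f_i>0$, then $u_i(s)$ is positive and continuous, tends to $0$ as $s\to0$ and to $f_i$ as $s\to\infty$, and satisfies*
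$$\omega_i(s)^2=s^2\Big(\frac{f_i^2}{u_i(s)^2}-1\Big).\tag{3.9}$$
*In particular, $u(s)\le f$.*

*Proof.* The equation $\rho^2s^2=\zeta^{-1}(1-\zeta)(1-r^2\zeta)$ defines a decreasing homeomorphism $s\mapsto\zeta$ from $(0,\infty)$ onto $(0,\min\{1,r^{-2}\})$. Set
$$P=1+\sum_{k\ge1}\zeta^k(1+r^{2k}),\qquad\pi_k=\frac{s^2\zeta^k}P,\qquad\pi_\infty=0.$$
Fix $i$ and let $D_k=\mathbb E\|x_i^n-x_i^{n+k}\|^2$. Then $D_0=0$, $D_1=\rho^2f_i^2$ and $D_k\le2(1+r^{2k})$. Apply the identity
$$\|a-b-c+d\|^2=\|a-b\|^2+\|c-d\|^2+\|a-c\|^2+\|b-d\|^2-\|a-d\|^2-\|b-c\|^2$$
to $x_i^n,x_i^{n+1},x_i^{n+k},x_i^{n+k+1}$. This gives
$$\rho^2\,\mathbb E\|\dot y_i^{n,k}\|^2=(1+r^{2k})D_1+(1+r^2)D_k-D_{k+1}-r^2D_{k-1}.$$
Multiplying by $\zeta^k$ and summing over $k\ge1$, we get
$$\rho^2\sum_k\zeta^k\,\mathbb E\|\dot y_i^{n,k}\|^2=PD_1-\rho^2s^2\sum_k\zeta^kD_k.$$
After division by $\rho^2P$ this reads $s^{-2}|\dot y_i|^2=f_i^2-u_i(s)^2$. This settles the case $f_i=0$. If $f_i>0$, then $u_i(s)>0$ because $\pi_1>0$, and (3.9) follows.

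The function $u_i(s)^2=s^2P^{-1}\sum_k\zeta^kD_k$ is continuous and at most $2s^2$. As $s\to\infty$ we have $\zeta\to0$, $P\to1$ and $\rho^2s^2\zeta\to1$, so it tends to $f_i^2$. $\square$

## 4. Unique solvability and convergence analysis

**THEOREM 4.1.** *Let Assumption 2.1 hold with $\tau>0$. Then (2.1) has a unique solution $x^*$. Let $\{x^n\}$ be generated by Algorithm 3.1 from any starting point, and put $r=\limsup_n\|x^n-x^*\|^{1/n}$.*

(A) *If $\operatorname{spr}Q(\rho)<1$, then $r\le\operatorname{spr}Q(\rho)$.*

(B) *If $0<\rho\le\dfrac{\theta^4\rho_0}{180N^3}$, then $r\le1-\dfrac{\rho\tau}4$.*

*In either case $x^n\to x^*$ strongly, at a linear rate.*

*Proof.* Existence follows from the classical contraction argument. For $t>0$, the map $\Psi(x)=x-tG(x)$ satisfies
$$\|\Psi_i(x)-\Psi_i(x')\|\le\sum_jQ(t)_{ij}\|x_j-x_j'\|.$$
The vector $v=M(0)^{-1}\mathbf 1$ is positive, and $Q(t)v=v-t\mathbf 1+O(t^2)$. For small $t$, the map $\Psi$ is therefore a contraction in the norm $\max_i\|x_i\|/v_i$. Hence $G$ has exactly one zero.

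In case (A) we have $q_i\le\operatorname{spr}Q(\rho)<1$. If $r>0$, then (3.6) for the error weight gives $\min\{r,1\}u\le Q(\rho)u$; the inequality is trivial at indices with $u_i=0$. Lemma 2.1(iii), applied to $-Q(\rho)$, gives $\min\{r,1\}\le\operatorname{spr}Q(\rho)$. This proves (A).

In case (B) we have $\tau\le\lambda(\ell)\le\sqrt2\,\ell$ and $\rho_0\le\sqrt2/\ell$, so $\rho\tau<1$. Suppose that $r>1-\rho\tau/4$. Then $r>0$ and $\mu\le\tau/4$, so all lemmas of Section 3 apply. Put $K(s)=M(s)-\frac\tau2\mathrm{Id}$. Then
$$\lambda_{\min}(K(s))\ge\tfrac12\lambda(s)\ge\tfrac12\max\{\tau,\rho_0s^2\},\qquad0\le s\le\ell.\tag{4.1}$$

First, $f\ne0$. Otherwise the error weight has $\omega_i=0$ whenever $u_i>0$. Then (3.8) gives $K(0)u\le0$, which contradicts (4.1) and Lemma 2.1(iii). We now derive the contradiction $f=0$ by eliminating the components one at a time, in decreasing order of frequency.

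*Step 1: the scales.* For each $i$ with $f_i>0$, let $s_i>0$ be the smallest number satisfying
$$f_i=\sqrt{1+1/N}\;u_i(s_i).\tag{4.2}$$
It exists by Lemma 3.4, and (3.9) shows that
$$\frac s{\sqrt N}\le\omega_i(s)\le\frac{sf_i}{u_i(s)},\qquad0<s\le s_i.\tag{4.3}$$
Renumber the components so that $f_i>0$ exactly for $i\le J$ and $s_1\ge\dots\ge s_J$. For $k\le J$ put
$$t_k=\min\{\theta^2s_k/\sqrt N,\ \ell\},\qquad K_k=K(t_k),\qquad\Gamma_k=6N\rho\theta^{-4}t_k^2.$$
For $k\ge2$, the difference $K_{k-1}-K_k$ is a nonnegative diagonal matrix.

For the weight $\pi(s_k)$ and $i\le k$, (4.3) and $u_i\le f_i$ give $t_k\le\xi_i\le\sqrt N\,t_kf_i/u_i(s_k)$. Since $\psi_i$ is nondecreasing, Lemma 3.3 yields
$$(K_ku(s_k))_i\le\Gamma_k\frac{f_i^2}{u_i(s_k)},\qquad i\le k.\tag{4.4}$$

*Step 2: the comparison vectors.* Fix $\varepsilon>0$ and let $h^0=f$. For $1\le k\le J$, define $h^k\in\mathbb R^N$ by
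$$(K_kh^k)_i=\varepsilon\quad(i\le k),\qquad h^k_j=f_j\quad(j>k).$$
By Lemma 2.1, $h^k$ is well defined and $h^k_i>0$ for $i\le k$. We prove by induction that
$$f\le e^{k/N}h^k,\qquad0\le k\le J.\tag{4.5}$$

The case $k=0$ is trivial. Assume (4.5) for $k-1$. Let $T\ge1$ be the least number with $f_k\le e^{1/N}Th_k^k$, and put $h=Th^k$. The inequality $h^{k-1}\le e^{1/N}h$ holds at all indices $j\ge k$. For $i<k$ we have
$$(K_{k-1}e^{1/N}h)_i\ge(K_ke^{1/N}h)_i\ge\varepsilon=(K_{k-1}h^{k-1})_i.$$
By Lemma 2.2(i), $h^{k-1}\le e^{1/N}h$ at every index. Hence
$$f\le e^{k/N}h\le e\,h.\tag{4.6}$$
It remains to show that $T=1$.

*Step 3: proof that $T=1$.* Define $g$ by $(K_kg)_i=h_i$ for $i\le k$ and $g_j=0$ for $j>k$. The leading $k\times k$ submatrix of $K_k$ maps $(h_1,\dots,h_k)$ to a nonnegative vector. Lemma 2.2(ii) and (4.1) therefore give
$$0\le g\le\frac{2N}{\rho_0t_k^2}\,h.$$
Put $V=h+e^2\Gamma_kg$. Since $24e^2<180$,
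$$h\le V\le\Big(1+\frac{12e^2N^2\rho}{\theta^4\rho_0}\Big)h\le\Big(1+\frac1{2N}\Big)h.$$

Let $S=\{i:u_i(s_k)>V_i\}$. For $j>k$ we have $u_j(s_k)\le f_j\le h_j$, so $S\subseteq\{1,\dots,k\}$. For $i\in S$ we have $u_i(s_k)>h_i$, so (4.4) and (4.6) give
$$(K_ku(s_k))_i\le e^2\Gamma_kh_i\le(K_kV)_i.$$
Lemma 2.2(i) now gives $u(s_k)\le V$. By (4.2),
$$f_k\le\sqrt{1+\frac1N}\,\Big(1+\frac1{2N}\Big)h_k<e^{1/N}Th_k^k.$$
The last inequality is strict, so the minimality of $T$ forces $T=1$. This proves (4.5).

Finally, $f_j=0$ for $j>J$, so $h^J$ equals $\varepsilon$ times a vector independent of $\varepsilon$. Letting $\varepsilon\to0$ in (4.5) gives $f=0$, a contradiction. $\square$

**REMARK 4.1.** Part (A) already contains the range treated in [2]. The proof there rests on the inequalities (see [2, (4.12)])
$$\frac{\delta_j^2}{\sigma_j^2}(q_j+\rho c_{jj})+\sum_{i\ne j}\frac{\rho\delta_i\beta_{ij}}{\sigma_i^2}<1,\qquad j\in I.$$
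Their left sides dominate the column sums of $\Delta^{-1}Q(\rho)\Delta$, where $\Delta=\operatorname{diag}(\delta_i)$. They therefore imply $\operatorname{spr}Q(\rho)<1$. This in turn implies $\tau>0$, since $Q(\rho)\ge\mathrm{Id}-\rho M(0)$ entrywise. When all $\sigma_i=\delta_i$, (A) is the classical criterion for a contraction with a matrix of constants [6]. What (A) adds is that the $\sigma_i$ play no role.

To deduce the displayed inequalities from [2, (4.1)], one must read into that condition the requirement $\rho\varepsilon_i<1$, in the notation of [2]. For example, take $N=1$, $F(x)=x$, $\eta(u,v)=u-v$, $b=0$, $\alpha=\beta=\delta=1$, $\sigma^2=0.1$ and $\gamma=0.9$. The printed condition allows $\rho=3$, for which $x^{n+1}=-2x^n$.

We turn to sharpness. Given data, call $\rho>0$ *admissible* if every system with these data has a unique solution and Algorithm 3.1 converges strongly to it from every starting point. Let $\rho^*$ be the infimum of the inadmissible steps, and put $\kappa_*=\min_i\kappa_i$.

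**THEOREM 4.2.** *Let arbitrary data be given.*

(i) *If $\tau\le0$, some system with these data has infinitely many solutions.*

(ii) *If $\tau>0$, there are a system with these data and a starting point for which Algorithm 3.1 fails to converge for every $\rho\ge10\rho_0$. Hence*
$$\frac{\theta^4}{180N^3}\,\rho_0\le\rho^*\le10\rho_0.$$

(iii) *If $\tau>0$, then $\rho^*\le2\tau/(\tau^2+\kappa_*^2)$. Moreover, some system with these data and some starting point give $r\ge1-\rho\tau$ for every $\rho$.*

(iv) *If all pairs $(a_i,\ell_i)$ coincide, in particular if $N=1$, then $\rho$ is admissible if and only if $\operatorname{spr}Q(\rho)<1$.*

*Proof.* We use the eigenvalue construction familiar from minimal Gerschgorin sets [11]. Regard $H_i=\mathbb C$ as a real Hilbert space, and let
$$\Omega_i=\{z\in\mathbb C:\operatorname{Re}z\ge a_i,\ |z|\le\ell_i\}.$$
Suppose that $\Lambda\in\mathbb C$, $z_i\in\Omega_i$ and $0\ne v\ge0$ satisfy
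$$|z_i-\Lambda|\,v_i\le(Cv)_i,\qquad i\in I.\tag{4.7}$$
Choose $\chi_i$ with $|\chi_i|\le1$ and $(z_i-\Lambda)v_i+\chi_i(Cv)_i=0$. The system
$$F_i(x)=z_ix_i+\chi_i\sum_{j\ne i}c_{ij}x_j,\qquad\eta_i(u,w)=u-w,\qquad b_i(u,w)=c_{ii}\operatorname{Re}(\chi_iu\bar w)$$
has the given data. Its map $G$ is complex linear and $G(v)=\Lambda v$. Starting from $v$, the algorithm produces $x^n=(1-\rho\Lambda)^nv$. If $\Lambda\ne0$, this sequence does not converge for any $\rho\ge2\operatorname{Re}\Lambda/|\Lambda|^2$.

For (i) and (iii), take $0\ne v\ge0$ with $M(0)v=\tau v$, so that $(Cv)_i=(a_i-\tau)v_i$. In (i), choose $\Lambda=0$ and $z_i=a_i$; every multiple of $v$ is then a solution. In (iii), choose $\Lambda=\tau+\mathrm i\kappa_*$ and $z_i=a_i+\mathrm i\kappa_*$.

In (iv), sufficiency follows from Theorem 4.1 and Remark 4.1. For necessity, take $0\ne v\ge0$ with $Cv=(\operatorname{spr}C)v$, and let all $z_i$ equal $z=a_1+\mathrm i\kappa_1$. On the circle $|\Lambda-z|=\operatorname{spr}C$ there is a point with
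$$|1-\rho\Lambda|=q_1+\rho\operatorname{spr}C=\operatorname{spr}Q(\rho).$$

For (ii), let $s$ attain the minimum in (2.2) and write $\lambda=\lambda(s)$. Suppose first that $\lambda\ge s/5$. Take $z_i=\ell_i$ and $\Lambda=\ell$, and let $v$ be the unit vector at an index with $\ell_i=\ell$. Then (4.7) holds, and
$$\frac{2\operatorname{Re}\Lambda}{|\Lambda|^2}=\frac2\ell\le\frac2s\le10\rho_0.$$

Now suppose that $\lambda<s/5$. Take $0\ne v\ge0$ with $M(s)v=\lambda v$, and let $\Lambda=\lambda+\mathrm i(s-3\lambda)$. Then $|\Lambda|^2\ge s^2/5$, so again $2\operatorname{Re}\Lambda/|\Lambda|^2\le10\rho_0$. To verify (4.7) it suffices to find $z_i\in\Omega_i$ with $|z_i-\Lambda|\le\psi_i(s)-\lambda$. Put $g=(s-\kappa_i)_+$.

If $g\ge2\lambda$, take $z_i=a_i+\mathrm i\min\{\kappa_i,s-3\lambda\}$. Since $\psi_i(s)\le a_i+g$,
$$|z_i-\Lambda|^2\le(a_i-\lambda)^2+g(g-2\lambda)=\psi_i(s)^2-2\lambda(a_i+g)+\lambda^2\le(\psi_i(s)-\lambda)^2.$$
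If $g<2\lambda$, then $|\Lambda|\le s-2\lambda<\kappa_i$. Hence $z_i=\max\{a_i,\lambda\}+\mathrm i(s-3\lambda)$ lies in $\Omega_i$, and
$$|z_i-\Lambda|=(a_i-\lambda)_+\le\psi_i(s)-\lambda.$$
The lower bound for $\rho^*$ is Theorem 4.1(B). $\square$

Near the boundary $\tau=0$, the factors involving $N$ and $\theta$ disappear.

**THEOREM 4.3.** *Fix $N\ge2$. Let a sequence of data with $\tau>0$ converge to data for which $\tau=0$ and $C$ is irreducible. Then*
$$\frac{\tau}{\rho^*}\longrightarrow\frac12\min_i\bar\kappa_i^{\,2},$$
*where bars denote values at the limit data.*

*Proof.* Theorem 4.2(iii) gives $\liminf\tau/\rho^*\ge\bar\kappa_*^2/2$. If the assertion fails, then along a subsequence there are inadmissible steps $\rho$ with
$$\tau/\rho>\bar\kappa_*^2/2+\varepsilon\tag{4.8}$$
for a fixed $\varepsilon>0$. In particular, $\rho\to0$. For each such step, choose a system and a sequence of iterates that does not converge to its unique solution. Then $r\ge1$ and $\mu\le0$.

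We apply Lemma 3.2 to two weights. The first is the error weight. The second has $\pi_1=\rho^{-2}$ and all other entries zero, and we mark its quantities by primes.

Let $v>0$ be the unit null vector of $\bar M(0)$. Eventually $q_i\le1$, and $(1-q_i)/\rho\to\bar a_i$. By (3.6), $\rho^{-1}(1-q_i)u_i\le(Cu)_i$. Hence every limit point $\bar u$ of the unit vectors $u$ satisfies $\bar M(0)\bar u\le0$. Pairing with a positive left null vector gives $\bar M(0)\bar u=0$. Therefore $u\to v$ and $W_i\to\bar a_i$.

Since $\mu\le0$, (3.4) gives $(M(0)u)_i\le\frac\rho2\omega_i^2u_i$. By Lemma 2.1(iii),
$$\tau/\rho\le\tfrac12\max_i\omega_i^2.\tag{4.9}$$
As $u_i'=\omega_iu_i$, it follows that $u'\ne0$. The preceding argument then gives $u'/\|u'\|\to v$ and $W_i'\to\bar a_i$. By (3.3), the numbers $\omega_i$ and $\omega_i'$ are bounded. Along a further subsequence, all the ratios $\omega_i=u_i'/u_i$ thus converge to *one and the same* number $\omega$.

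By (3.4), $\theta^2\mu_-\le W_i-a_i+\frac\rho2\omega_i^2\to0$. So $\mu$, $E_i$ and $E_i'$ tend to $0$. Irreducibility and $N\ge2$ give
$$\bar a_i-\bar c_{ii}=\sum_{j\ne i}\bar c_{ij}v_j/v_i>0.$$
Hence (3.4) for the second weight forces $m_i'\to1$. Consequently $\nu_i=m_i'\omega_i\to\omega$.

Passing to the limit in (3.5), we get
$$\bar a_i+t\omega(\omega-\bar\kappa_i)\le\bar a_i\sqrt{1+t^2\omega^2},\qquad t\ge0.$$
Comparing first-order terms as $t\to0^+$ gives $\omega\le\bar\kappa_i$ for every $i$. Now (4.9) contradicts (4.8). $\square$

**REMARK 4.2.** Contraction in a norm determined by the data cannot go beyond (A). Suppose $\operatorname{spr}Q(\rho)\ge1$ and fix any norm on $\mathbb C^N$. Let $v\ge0$ be a Perron vector of $Q(\rho)$, and let $x$ minimize the norm on $\{x:|x_i|=v_i\text{ for all }i\}$. As in Theorem 4.2, for any unimodular $\chi_{ij}$ the formula
$$(\mathcal Tx)_i=\big(1-\rho(a_i+\mathrm i\kappa_i)\big)x_i-\rho\sum_j\chi_{ij}c_{ij}x_j$$
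defines the iteration map of a system with the given data. Choose the $\chi_{ij}$ so that all terms in each row have the same argument. Then $|(\mathcal Tx)_i|=v_i\operatorname{spr}Q(\rho)$, so $\|\mathcal Tx\|\ge\|x\|$.

When $\tau>0$, the steps satisfying (A) form an interval $(0,\rho_A)$, because the entries of $Q(\rho)$ are convex in $\rho$ and $Q(0)=\mathrm{Id}$. In the setting of Theorem 4.3, let $w$ be the left null vector of $\bar M(0)$ with $\sum_iw_iv_i=1$, where $v$ is now the right null vector. Since $q_i=1-\rho a_i+\frac12\rho^2\kappa_i^2+O(\rho^3)$, perturbation of a simple eigenvalue gives, as $\rho\to0$ and the data converge,
$$\operatorname{spr}Q(\rho)=1-\rho\tau+\tfrac12\rho^2\Big(\sum_iw_iv_i\bar\kappa_i^{\,2}+o(1)\Big).$$
Thus $\tau/\rho_A\to\frac12\sum_iw_iv_i\bar\kappa_i^{\,2}$. Theorem 4.3 replaces this average by the minimum.

**EXAMPLE 4.1.** Let $N$ be even, $0<c<1$, $\sigma_i=\delta_i=\alpha_i=1$ and $\gamma_i=0$. Let $\beta_{ii}=\sqrt2$ for $i\le N/2$ and $\beta_{ii}=1$ for $i>N/2$. Let $\beta_{i,i-1}=c$, with indices modulo $N$, and let all other $\beta_{ij}$ vanish.

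Then $\tau=1-c$, and $\prod_i(\psi_i(s)-\lambda(s))=c^N<1$. For $s^2\le2$,
$$\Big(1-\frac{s^2}8\Big)\Big(\sqrt{1+s^2}-\frac{s^2}8\Big)\ge\Big(1-\frac{s^2}8\Big)\Big(1+\frac{5s^2}{24}\Big)\ge1.$$
Hence $\lambda(s)>s^2/8$, and $\rho_0\ge1/8$ for all $c$ and $N$.

Take $N=2$. Since $Q(\rho)$ is symmetric, $\operatorname{spr}Q(\rho)\ge\frac12(q_1+q_2)+\rho c$. So (A) implies
$$\sqrt{1-2\rho+2\rho^2}<1-\rho(1-2\tau),$$
and hence $\rho<4\tau$. By Theorem 4.2(iii), every such step has worst-case rate at least $1-4\tau^2$. In contrast, (B) admits $\rho=1/11520$ for every $\tau\in(0,1)$, with rate at most $1-\tau/46080$.

**EXAMPLE 4.2.** In Example 4.1, let $N$ be large, $c=1-1/N$ and $\rho=10N^{-1}\log N$. We construct a periodic orbit, in the spirit of the counterexamples to the Kalman conjecture in [9].

Put $k=\lceil2\pi/\rho\rceil$ and $\zeta=\exp(2\pi\mathrm i/(Nk+1))$. Let $\zeta_i=\zeta^N$ for $i\le N/2$ and $\zeta_i=\zeta$ for $i>N/2$. Let $j_1=N$, $j_{N/2+1}=-k$, and $j_i=1$ otherwise. Then $\zeta_{i-1}^{j_i}=\zeta_i$ for all $i$.

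Set $\Lambda_i=(1-\zeta_i)/\rho$. For $i\le N/2$ put $z_i=1+\mathrm i\operatorname{Im}\Lambda_i$; then $|\operatorname{Im}\Lambda_i|\le1$ and $|z_i-\Lambda_i|=1-(\frac12+o(1))\rho$. For $i>N/2$ put $z_i=1$; then $|z_i-\Lambda_i|\le1+1/N$. Since $k\le N$,
$$\prod_i\frac{|j_i|\,|z_i-\Lambda_i|}{c}\le N^{2-5/2+o(1)}<1.$$
So there are $v_i>0$ with $|j_i|\,|z_i-\Lambda_i|\,v_i\le c\,v_{i-1}$ for all $i$.

For a nonzero integer $j$, the map $\Phi_j(te^{\mathrm i\phi})=te^{\mathrm ij\phi}$ $(t\ge0)$ is $|j|$-Lipschitz on $\mathbb C$. Hence the system with $\eta_i(u,w)=u-w$, $b_i=0$ and
$$F_i(x)=z_ix_i-(z_i-\Lambda_i)\frac{v_i}{v_{i-1}}\Phi_{j_i}(x_{i-1})$$
has the given data. At the points $x_i^n=v_i\zeta_i^n$ we have $F_i(x^n)=\Lambda_ix_i^n$. They therefore form a nonconstant periodic orbit of Algorithm 3.1. Thus, for all large even $N$,
$$\rho^*\le\frac{80\log N}{N}\,\rho_0.$$

**REMARK 4.3.** By Example 4.2, the best power of $N$ in Theorem 4.1(B) lies between $1$ and $3$. We have not determined it, nor the best dependence on $\theta$. Our proofs also use the fact that, as in [2], the inequalities are posed on whole spaces and the hypotheses make $b_i$ bilinear. We leave open whether the larger steps remain admissible in the presence of convex constraints or nonsmooth convex terms.
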